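# Robust Bandit Learning with Imperfect Context in Polynomial Time: Optimal Rates and a Factor-Two Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with imperfect context, the agent knows only a region containing the true context when it selects an arm. Yang and Ren proposed two goals for this setting: matching the best worst-case reward (Type-I robustness) and matching the best worst-case regret (Type-II robustness). With unlimited computation, both can be met with excess $\tilde O(\sqrt{dKT})$, for $K$ arms, $d$ features and $T$ rounds. We determine what can be done in polynomial time. We give an algorithm, ForecastIGW, for linear and kernel rewards that needs no coverage condition, and we prove matching lower bounds under the learning with errors assumption. Let $\omega\ge\sqrt{dK/T}$ bound the effect of the context error on rewards. Up to factors $T^{\varepsilon}$, the optimal polynomial-time Type-II excess is $(\omega dKT^2)^{1/3}$. This rate persists when the benchmark is multiplied by any constant below two, and it falls to $\sqrt{dKT}$ at exactly two. Polynomial time also puts the two goals in conflict: the frontier between their excesses is $\mathcal E^{\rm I}(\mathcal E^{\rm II})^2=\omega dKT^2$.

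## 1 Introduction

Many online decisions must be made before their context is known. A datacenter is chosen from a workload forecast, and a transmission rate from a channel estimate. The true workload or channel state becomes visible only afterwards.

Yang and Ren (2021) modeled this situation by placing the true context in a defense region around the prediction. They defined two kinds of robustness. A Type-I agent should earn the optimal worst-case reward over the region. A Type-II agent should incur no more than the optimal worst-case regret. In both cases the benchmark is computed from the true reward function, which the agent must learn.

Optimism handles Type-I robustness. For Type-II robustness, their algorithm MinWD has a guarantee only if the played context–arm pairs keep revisiting every cell of a fine cover of the whole space. Even then, the bound contains the terms $T^{3/4}$ and $T^{1-1/(2d_0)}$, where $d_0$ is the dimension of a context–arm pair. The coverage condition can be removed by running an adversarial bandit algorithm over exponentially many candidate reward functions (Proposition 2). The remaining question is whether an *efficient* agent can be Type-II robust, and at what cost.

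We answer this question with three results. The upper bounds are unconditional. The lower bounds assume that learning with errors (LWE) is hard for polynomial-size circuits.

- **The optimal rate.** The best polynomial-time Type-II excess is $(\omega dKT^2)^{1/3}$, with the exponents of all four parameters tight. Efficiency therefore raises the exponent of $T$ from $1/2$ to $2/3$, already with five arms.
- **A threshold at two.** A polynomial-time agent can incur twice the optimal worst-case regret plus $\tilde O(\sqrt{dKT})$. For every constant factor below two, the $T^{2/3}$ rate is unavoidable.
- **The frontier between the objectives.** For $\rho$ between $\sqrt{dKT}$ and $(\omega dKT^2)^{1/3}$, a Type-I excess of $\rho$ permits a Type-II excess of $T\sqrt{\omega dK/\rho}$ and no less. In particular, a $\sqrt T$ reward guarantee forces a $T^{3/4}$ Type-II excess.

One algorithm attains all three upper bounds. It forecasts the true context, selects arms by inverse gap weighting under the forecast, and calibrates the forecast against its own unknown regression error.

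The obstacle behind the lower bounds is that the arm with the smallest worst-case regret can depend on the rewards of arms that are never worth playing. An unbounded agent recovers what it needs from the pattern of true contexts. That pattern can be encrypted, and an efficient agent must then pay to pull those arms.

## 2 Related Work

**Contextual bandits.** Inverse gap weighting is due to Abe and Long (1999). Foster and Rakhlin (2020) combined it with online regression to obtain regret $\tilde O(\sqrt{dKT})$ with perfect contexts. For adaptively chosen perfect contexts and $K\le d$, Jin (2026) obtained the minimax rate $K^{1/4}\sqrt{dT}$ with an inefficient algorithm. These methods need the true context before arm selection.

**Imperfect context and robustness.** The closest work is Yang and Ren (2021), whose objectives we use. Kirschner and Krause (2019) and Wang et al. (2023) treat late-arriving contexts under stochastic assumptions. Bogunovic et al. (2018), Kirschner et al. (2020) and Appel and Kosoy (2025) study worst-case reward. Sessa et al. (2019) compete with a fixed arm when an opponent's action is revealed after play. A factor of two also appears in offline minimax-regret optimization with interval data (Kasperski and Zieliński 2006), where there is nothing to learn.

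**Forecasting.** Our forecaster follows the defensive forecasting principle of Vovk, Takemura and Shafer (2005). Acting on such forecasts is related to response-based approachability (Bernstein and Shimkin 2015). Computing them by an inner no-regret loop appears in Noarov et al. (2023). The matrix potential comes from Tsuda, Rätsch and Warmuth (2005). Our contribution is the choice of calibration tests. They transfer regression accuracy from observed contexts to forecast ones, and they control the minimax-regret benchmark.

**Computational hardness.** Kosoy and Pathak (2026) give efficient algorithms and NP-hardness results for a different robust bandit model with a worst-case reward objective. Golowich, Moitra and Rohatgi (2024) and Brukhim et al. (2025) separate interactive learning from supervised learning. Our lower bounds combine two known ideas. One is to use a decryption rule as a hard concept (Kearns and Valiant 1994; Klivans and Sherstov 2009). The other is the costly revealing action of partial monitoring (Cesa-Bianchi, Lugosi and Stoltz 2006).

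## 3 Problem Formulation

There are $K$ arms. The reward function is $f(x,a)=\langle\theta,\phi(x,a)\rangle$, where $\phi$ is known and $\theta$ is unknown. We assume $\|\phi\|\le1$, $|f|\le1$ and $\|\theta\|\le S$, with $S\ge1$. Features lie in $\mathbb R^d$; kernels are treated in Remark 2.

In round $t=1,\dots,T$, an adversary chooses a defense region $B_t$ and a true context $x_t\in B_t$. It may use $\theta$ and the entire past. The agent sees $B_t$ and draws an arm $a_t$ using fresh randomness. It then observes $x_t$ and
$$y_t=f(x_t,a_t)+\xi_t .$$
Given everything that precedes it, the noise $\xi_t$ has mean zero and variance at most one.

Write $f^*(x)=\max_af(x,a)$ and $r(x,a)=f^*(x)-f(x,a)$. A distribution in place of an argument denotes an expectation. For example, $f(q,p)=\mathbb E_{x\sim q,a\sim p}f(x,a)$ and $f^*(q)=\mathbb E_{x\sim q}f^*(x)$.

### 3.1 Context Imperfectness

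In Yang and Ren (2021), $B_t$ consists of the contexts within distance $\Delta$ of a prediction $\hat x_t$. We measure its size by its effect on rewards:
$$|f(x,a)-f(x',a)|\le\omega\qquad\text{for all }t,\ a\text{ and }x,x'\in B_t .$$
For Lipschitz rewards, $\omega=O(\Delta)$.

The region is supplied as a list of at most $M$ contexts with their features. Planning with a known $f$ is then a table lookup, so any hardness is due to learning. An agent runs in *polynomial time* if its running time is polynomial in $T$ and the length of its input.

### 3.2 Reward Estimation

We use ridge regression. Let $\phi_t=\phi(x_t,a_t)$ and
$$V_t=\mathbf I+\sum_{s<t}\phi_s\phi_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}y_s\phi_s .$$
Let $\hat f_t$ be $\langle\hat\theta_t,\phi\rangle$ clipped to $[-1,1]$, and put $e_t=f-\hat f_t$. The information gain $\gamma_T$ is the supremum of $\ln\det V_{T+1}$ over feature sequences. The next lemma is a form of a standard identity for ridge regression (Zhdanov and Kalnishkan 2013).

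**Lemma 1.** $\ \mathbb E\sum_{t=1}^Te_t(x_t,a_t)^2\le2(S^2+\gamma_T)$.

Our upper bounds depend on
$$\Gamma=\gamma_T+S^2\ln(30(d+1)).$$
For minimax statements, let $\mathcal C(T,d,K,\omega)$ be the class of environments above with $S=\sqrt d$ and $y_t\in[-1,1]$. On this class, $\Gamma=O(d\log(2dT))$.

## 4 Robustness Objectives

### 4.1 Type-I Robustness

The optimal worst-case reward is $MF_t=\max_a\min_{x\in B_t}f(x,a)$.

**Definition 1.** The *Type-I excess* is
$$\mathcal E^{\rm I}=\mathbb E\sum_{t=1}^T\big[MF_t-f(x_t,a_t)\big].$$

### 4.2 Type-II Robustness

The optimal worst-case regret is $MR_t=\min_a\max_{x\in B_t}r(x,a)$.

**Definition 2.** The *Type-II excess with factor* $c\ge1$ is
$$\mathcal E^{\rm II}_c=\mathbb E\sum_{t=1}^T\big[r(x_t,a_t)-c\,MR_t\big].$$

The two objectives of Yang and Ren, taken in expectation, ask that $\mathcal E^{\rm I}$ and $\mathcal E_1^{\rm II}$ be sublinear. Since $MR_t\ge0$, the excess $\mathcal E_c^{\rm II}$ is nonincreasing in $c$. A bar, as in $\bar{\mathcal E}^{\rm I}$, denotes an agent's worst case over $\mathcal C(T,d,K,\omega)$.

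**Remark 1.** Type-II robustness requires randomization. Take two arms, $B_t=\{x^1,x^2\}$, no noise, and $\theta=\pm1$. Set
$$f(x^1,1)=f(x^2,2)=0,\qquad f(x^1,2)=\theta/2,\qquad f(x^2,1)=-\theta/2 .$$
For either sign, one arm is optimal in both contexts, so $MR_t=0$. Against a deterministic agent, the adversary can choose $x_t=x^{a_t}$. Every observed reward is then zero, so the agent acts identically under both signs. Under one of them its regret is at least $T/4$. The coverage condition therefore cannot simply be deleted from the analysis of MinWD.

### 4.3 Comparison of the Two Objectives

With unlimited computation the objectives are compatible. This is a direct application of EXP4 (Auer et al. 2002).

**Proposition 2.** *There is an agent, using $(dT)^{O(d)}$ experts, for which $\bar{\mathcal E}^{\rm I}$ and $\bar{\mathcal E}_1^{\rm II}$ are both $O\big(\sqrt{dKT\log(2dT)}\big)$.*

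## 5 Robust Bandit Arm Selection

We first present the algorithm and then the matching lower bounds. Proofs are in the appendices.

### 5.1 ForecastIGW: Forecasting with Inverse Gap Weighting

#### Algorithm

Fix parameters $\mu\ge K$ and $\nu\ge4\mu$. A *forecast* is a distribution $q$ on $B_t$. Each forecast determines three objects.

*An arm distribution.* Let $\hat a$ maximize $\hat f_t(q,\cdot)$, and let $g_a=\hat f_t(q,\hat a)-\hat f_t(q,a)$. Set
$$p_a=\frac1{K+\mu g_a}\quad(a\ne\hat a),\qquad p_{\hat a}=1-\sum_{a\ne\hat a}p_a. \tag{1}$$

*Three scalar tests.* For $\alpha\ge4\mu$, define
$$L_\alpha(x)=\max_a\Big\{\hat f_t(x,a)-\frac1{\alpha p_a}\Big\}.$$
This is an estimate of $f^*(x)$ that discounts rarely played arms. The tests are
$$u_0(x)=-\hat f_t(x,p),\qquad u_1=u_0+L_{4\mu},\qquad u_2=u_0+L_\nu. \tag{2}$$
Since $p_{\hat a}\ge1/K$, all three take values in $[-3,2]$.

*A matrix test.* With $\psi(x,a)=(\phi(x,a),\hat f_t(x,a))/\sqrt2\in\mathbb R^{d+1}$, put
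$$\Psi(x)=\sum_ap_a\,\psi(x,a)\psi(x,a)^\top. \tag{3}$$

Below, $I=\lceil2T^2\ln(2M)\rceil$, and $\operatorname{avg}_i$ is the average over $i=1,\dots,I$.

> **Algorithm 1: ForecastIGW**
>
> Initialize $\lambda_0=\lambda_1=\lambda_2=0$ and $Y=0\in\mathbb R^{(d+1)\times(d+1)}$. In each round $t$:
>
> 1. Receive $B_t$. Let $q_1$ be uniform on $B_t$, and set
> $$\Phi=\sum_{k=0}^2\exp(\lambda_k)+\frac{\operatorname{tr}\exp(Y)}{d+1}.$$
> 2. For $i=1,\dots,I$, compute $p_i,u_{i,k},\Psi_i$ from $q_i$ by (1)–(3). Set
> $$\ell_i(x)=\frac1\Phi\left[\sum_{k=0}^2\frac{\exp(\lambda_k)\,u_{i,k}(x)}{5\sqrt T}-\frac3{25}\cdot\frac{\operatorname{tr}(\exp(Y)\Psi_i(x))}{d+1}\right]$$
> and $q_{i+1}(x)\propto q_i(x)\exp(\ell_i(x)/T)$.
> 3. Draw $a_t$ from $\operatorname{avg}_ip_i$. Observe $x_t$ and $y_t$.
> 4. Update
> $$\lambda_k\leftarrow\lambda_k+\frac{\operatorname{avg}_i[u_{i,k}(x_t)-u_{i,k}(q_i)]}{5\sqrt T},\qquad Y\leftarrow Y+\frac{\operatorname{avg}_i[\Psi_i(q_i)-2\Psi_i(x_t)]}{10}.$$

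#### Analysis

For a forecast $q$ with arm distribution $p$, let
$$Q(x)=\sum_ap_a\,e_t(x,a)^2 .$$
The first lemma bounds the excess in one round by a forecasting error and a regression error.

**Lemma 3.** *Let $\pi$ be any distribution over arms. Put $F_\pi=\min_{x\in B_t}f(x,\pi)$ and $R_\pi=\max_{x\in B_t}r(x,\pi)$. For every forecast $q$ and every $x\in B_t$, with $W=Q(x)+Q(q)$,*
$$\begin{aligned}
F_\pi-f(x,p)&\le u_0(x)-u_0(q)+3K/\mu+4\mu W,\\
r(x,p)-2R_\pi&\le u_1(x)-u_1(q)+3K/\mu+4\mu W,\\
r(x,p)-R_\pi&\le u_2(x)-u_2(q)+3K/\mu+\nu W+6\omega\mu/\nu .
\end{aligned}$$

Lemma 1 controls $Q$ at the true contexts. It says nothing about $Q(q)$, because a forecast may put mass on contexts that never occur. The agent also cannot evaluate $Q$, which depends on $\theta$. However, $Q(x)$ is the quadratic form of the known matrix $\Psi(x)$ at a fixed unknown vector. Calibrating $\Psi$ therefore calibrates $Q$ for every $\theta$ at once. This takes the place of a coverage condition.

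**Lemma 4.** *On every run of Algorithm 1, for $k=0,1,2$,*
$$\sum_t\operatorname{avg}_i\big[u_{t,i,k}(x_t)-u_{t,i,k}(q_{t,i})\big]\le20\sqrt T,$$
*and*
$$\sum_t\operatorname{avg}_iQ_{t,i}(q_{t,i})\le2\sum_t\operatorname{avg}_iQ_{t,i}(x_t)+40S^2\ln(30(d+1)).$$

**Theorem 5.** *ForecastIGW runs in polynomial time. Against every adversary it satisfies both*
$$\max\{\mathcal E^{\rm I},\mathcal E_2^{\rm II}\}\le\frac{3KT}\mu+184\mu\Gamma+20\sqrt T$$
*and*
$$\mathcal E_1^{\rm II}\le\frac{3KT}\mu+\frac{6\omega T\mu}\nu+46\nu\Gamma+20\sqrt T .$$

Substituting $\mu=KT/\rho$ and $\nu=\max\{4\mu,\sqrt{\omega T\mu/\Gamma}\}$ gives the following.

**Corollary 5.1.** *For every $\rho\in(0,T]$, ForecastIGW can be tuned so that*
$$\max\{\mathcal E^{\rm I},\mathcal E^{\rm II}_2\}=O\Big(\rho+\frac{K\Gamma T}\rho\Big),\qquad
\mathcal E_1^{\rm II}=O\Big(\rho+\frac{K\Gamma T}\rho+T\sqrt{\frac{\omega K\Gamma}\rho}\Big).$$
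*In particular, one tuning gives $\max\{\mathcal E^{\rm I},\mathcal E_2^{\rm II}\}=O(\sqrt{K\Gamma T})$. Another gives*
$$\mathcal E_1^{\rm II}=O\big(\sqrt{K\Gamma T}+(\omega K\Gamma T^2)^{1/3}\big).$$

**Remark 2.** The bounds hold for rewards in a reproducing kernel Hilbert space, with $d$ replaced by $TMK$ inside the logarithm in $\Gamma$. They also hold for continuous defense regions of fixed dimension when $\phi$ is Lipschitz (Appendix B.4). For a fixed number of arms, Type-II robustness is therefore efficiently achievable whenever $\gamma_T=o(T)$.

### 5.2 Limits of Polynomial-Time Arm Selection

#### Assumption

**LWE assumption.** There are moduli $N=N(n)\in[2,2n^2]$ and noise distributions on the integers $\eta$ with $|\eta|<N/8$ such that the following holds. Let $\mathbf s$ be uniform in $\mathbb Z_N^n$. Consider polynomially many independent samples
$$(\mathbf z,\ \langle\mathbf z,\mathbf s\rangle+\eta\bmod N),\qquad \mathbf z\text{ uniform in }\mathbb Z_N^n .$$
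Every polynomial-size circuit family distinguishes these from uniform samples with advantage tending to zero as $n\to\infty$.

This follows from the usual nonuniform hardness of decisional LWE with the parameters of Regev (2009), after truncating a negligible Gaussian tail. Regev based that problem on the worst-case quantum hardness of lattice approximation.

#### Analysis

We consider parameters satisfying
$$d\ge T^\varepsilon,\qquad K\ge5,\qquad\sqrt{dK/T}\le\omega\le1. \tag{4}$$
Some growth of $d$ is necessary, since the agent of Proposition 2 runs in polynomial time for fixed $d$. The lower limit on $\omega$ is the point at which $(\omega dKT^2)^{1/3}$ overtakes $\sqrt{dKT}$.

**Theorem 6.** *Assume LWE. Fix $\varepsilon>0$, $c\in[1,2)$ and a polynomial-time agent. Let $T$ be sufficiently large and let (4) hold. If $c>1$, assume also $K\ge T^\varepsilon$. Then for every $\rho\in[\sqrt{dKT},T^2]$,*
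$$\min\{\bar{\mathcal E}^{\rm I},\bar{\mathcal E}_c^{\rm II}\}\le\rho\quad\Longrightarrow\quad\bar{\mathcal E}_c^{\rm II}\ge T^{1-\varepsilon}\sqrt{\omega dK/\rho}.$$

At $\rho=(\omega dKT^2)^{1/3}$ the right-hand side equals $T^{-\varepsilon}\rho$. If the premise fails, then $\bar{\mathcal E}_c^{\rm II}>\rho$. In both cases we obtain the following.

**Corollary 6.1.** *Under the conditions of Theorem 6, $\ \bar{\mathcal E}_c^{\rm II}\ge T^{-\varepsilon}(\omega dKT^2)^{1/3}$.*

The last theorem shows that factors above two bring no further improvement.

**Theorem 7.** *Assume LWE. Fix $\varepsilon>0$ and a polynomial-time agent. Let $T$ be sufficiently large, let (4) hold, and let $K\ge T^\varepsilon$. Then $\bar{\mathcal E}_c^{\rm II}\ge T^{-\varepsilon}\sqrt{dKT}$ for every $c\ge1$. This holds even on environments with $MR_t=0$ in every round.*

**Remark 3.** The hard defense regions can be realized as Euclidean balls of radius $\Delta=\omega$ in a context domain on which $\phi$ is 1-Lipschitz (Appendix C.4). The adversary is adaptive only in that it may end a block of rounds early.

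### 5.3 Summary of Main Results

Table 1 collects the rates on $\mathcal C(T,d,K,\omega)$ under (4), with $K\ge T^\varepsilon$ when $c>1$. In the last row, $\sqrt{dKT}\le\rho\le(\omega dKT^2)^{1/3}$. ForecastIGW attains each entry of the last column up to logarithmic factors. Under LWE, none can be improved by more than a factor $T^\varepsilon$.

**Table 1: Type-II excess**

| Objective | Attainable with unlimited computation | Optimal in polynomial time |
|---|---|---|
| Factor $1\le c<2$ | $\sqrt{dKT}$ | $(\omega dKT^2)^{1/3}$ |
| Factor $c\ge2$ | $\sqrt{dKT}$ | $\sqrt{dKT}$ |
| Factor $1\le c<2$, with Type-I excess $\tilde O(\rho)$ | $\sqrt{dKT}$ | $T\sqrt{\omega dK/\rho}$ |

## 6 Conclusion

Type-II robustness can be achieved in polynomial time without a coverage condition. Under LWE, its optimal cost grows as $T^{2/3}$, and two is the smallest approximation factor that restores the $\sqrt T$ rate. The two robustness objectives, which are statistically compatible, trade off along a tight frontier for efficient agents.

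Our guarantees are in expectation, and the lower bounds concern linear rewards of growing dimension. Faster efficient rates remain possible for particular low-dimensional kernels, and for context errors with $\omega<\sqrt{dK/T}$.

## Appendix A: Proofs of Preliminary Results

### A.1 Proof of Lemma 1

Put $\zeta_t=V_t(\theta-\hat\theta_t)$, so that $\zeta_1=\theta$ and $\zeta_{t+1}=\zeta_t-\xi_t\phi_t$. Let $s_t^2=\phi_t^\top V_t^{-1}\phi_t\le1$. Take the expectation over $\xi_t$ and apply the Sherman–Morrison formula:
$$\mathbb E_{\xi_t}\|\zeta_{t+1}\|^2_{V_{t+1}^{-1}}\le\|\zeta_t\|_{V_t^{-1}}^2-\frac{\langle\theta-\hat\theta_t,\phi_t\rangle^2}{1+s_t^2}+\frac{s_t^2}{1+s_t^2}. \tag{5}$$
Moreover,
$$\sum_t\frac{s_t^2}{1+s_t^2}\le\sum_t\ln(1+s_t^2)=\ln\det V_{T+1}\le\gamma_T .$$
Summing (5) gives $\mathbb E\sum_t\langle\theta-\hat\theta_t,\phi_t\rangle^2\le2(S^2+\gamma_T)$. Clipping cannot increase the error. ∎

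### A.2 Proof of Proposition 2

Take a $1/T$-net of the parameter ball with at most $(3T\sqrt d)^d$ points. For each point, create two experts. One recommends that point's max-min reward arm on $B_t$, and the other its minimax-regret arm.

For the point nearest to $\theta$, the first expert always has mean reward at least $MF_t-2/T$. The second always has regret at most $MR_t+4/T$.

With bounded rewards and $n_{\rm e}$ experts, EXP4 has expected regret $O(\sqrt{KT\ln n_{\rm e}})$ to each fixed expert, also against adaptive adversaries (Bubeck and Cesa-Bianchi 2012, Theorem 4.2). Apply this to the two experts above. ∎

## Appendix B: Proofs Related to ForecastIGW

### B.1 Proof of Lemma 3

We omit the index $t$. Fix $\alpha\ge4\mu$ and put $h_a=1/(\alpha p_a)$. Write $h_\pi$, $g_\pi$ and $g_p$ for the corresponding averages over arms. By (1),
$$g_p\le\frac K\mu,\qquad h_a\le\frac{K+\mu g_a}\alpha\le\frac K{4\mu}+\frac{g_a}4. \tag{6}$$
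The arithmetic–geometric mean inequality gives, for every context $x'\in B$ and arm $a$,
$$|e(x',a)|\le h_a+\frac\alpha4Q(x'),\qquad|e(x',p)|\le\frac1\alpha+\frac\alpha4Q(x'). \tag{7}$$
Since $\hat f(q,\pi)=\hat f(q,p)+g_p-g_\pi$, these bounds yield
$$f(q,\pi)-f(x,p)\le u_0(x)-u_0(q)+\frac K\mu+\frac1\alpha+h_\pi-g_\pi+\frac\alpha4W. \tag{8}$$

By (7), $f(x,a)\le L_\alpha(x)+2h_a+\alpha Q(x)/4$. Also by (7), $f^*(x')\ge L_\alpha(x')-\alpha Q(x')/4$ for every $x'$. Hence, for every arm $a$,
$$f(x,a)-f^*(q)\le L_\alpha(x)-L_\alpha(q)+2h_a+\frac\alpha4W. \tag{9}$$

*First inequality.* We have $F_\pi\le f(q,\pi)$. Apply (8) with $\alpha=4\mu$, and use $h_\pi-g_\pi\le K/(4\mu)$.

*Second inequality.* We use $R_\pi$ once at $x$ and once under $q$:
$$R_\pi\ge f^*(x)-f(x,\pi),\qquad R_\pi\ge f^*(q)-f(q,\pi).$$
Therefore
$$r(x,p)-2R_\pi\le[f(x,\pi)-f^*(q)]+[f(q,\pi)-f(x,p)].$$
Take $\alpha=4\mu$, average (9) over $a\sim\pi$, and add (8). The claim follows because $3h_\pi-g_\pi\le3K/(4\mu)$ by (6).

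*Third inequality.* Take $\alpha=\nu$, and let $a$ be an optimal arm at $x$. Using $R_\pi$ only under $q$,
$$r(x,p)-R_\pi\le[f(x,a)-f^*(q)]+[f(q,\pi)-f(x,p)].$$
By (6), (8) and (9), the right-hand side is at most
$$u_2(x)-u_2(q)+\frac{3K}{2\mu}+\frac\nu2W+2h_a. \tag{10}$$

It remains to bound $h_a$. Since $a$ is optimal at $x$, the definition of $\omega$ gives $f(q,\hat a)-f(q,a)\le2\omega$. By (7) and $h_{\hat a}\le K/\nu$,
$$g_a\le2\omega+\frac K\nu+h_a+\frac\nu2Q(q).$$
Insert this into $h_a\le(K+\mu g_a)/\nu$ and use $\mu/\nu\le1/4$:
$$\frac34h_a\le\frac{5K}{4\nu}+\frac{2\omega\mu}\nu+\frac\nu8Q(q).$$
Thus $2h_a\le K/\mu+6\omega\mu/\nu+\nu Q(q)/2$. Substituting into (10) completes the proof. ∎

### B.2 Proof of Lemma 4

Fix a round. We have $|u_{i,k}|\le3$ and $0\preceq\Psi_i\preceq\mathbf I$, so $|\ell_i|\le1$.

Exponential weights with step $1/T$, on at most $M$ actions with gains in $[-1,1]$, has regret at most $T\ln M+I/(2T)$ over $I$ steps. This holds for every gain sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). By the choice of $I$,
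$$\max_{x\in B_t}\operatorname{avg}_i[\ell_i(x)-\ell_i(q_i)]\le1/T. \tag{11}$$

Let $\delta_k$ be the increment of $\lambda_k$. Since $|\delta_k|\le1/\sqrt T$,
$$\exp(\lambda_k+\delta_k)\le\exp(\lambda_k)(1+\delta_k+1/T). \tag{12}$$

Put $A=\operatorname{avg}_i\Psi_i(q_i)$ and $C=\operatorname{avg}_i\Psi_i(x_t)$. The increment of $Y$ is $U=(A-2C)/10$, and $\|U\|\le1$. We have $(A-2C)^2\preceq2A^2+8C^2\preceq2A+8C$. It follows that
$$\exp(U)\preceq\mathbf I+U+U^2\preceq\mathbf I+\tfrac3{25}(A-C).$$
The Golden–Thompson inequality, $\operatorname{tr}\exp(Y+U)\le\operatorname{tr}(\exp(Y)\exp(U))$, now gives
$$\operatorname{tr}\exp(Y+U)\le\operatorname{tr}\exp(Y)+\tfrac3{25}\operatorname{tr}\big(\exp(Y)(A-C)\big). \tag{13}$$

By (12), (13) and the definition of $\ell_i$, the new value of $\Phi$ is at most
$$\Phi\cdot\big(1+1/T+\operatorname{avg}_i[\ell_i(x_t)-\ell_i(q_i)]\big).$$
By (11), this is at most $\Phi(1+2/T)$. Initially $\Phi=4$, so at the end $\Phi\le4\exp(2)<30$.

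Consequently $\lambda_k\le\ln30<4$, which proves the first claim. Also $Y\preceq\ln(30(d+1))\,\mathbf I$. Let $\vartheta=\sqrt2\,(\theta,-1)$. Then $\|\vartheta\|^2\le4S^2$ and $\vartheta^\top\Psi_i(x)\vartheta=Q_i(x)$. Evaluating $\vartheta^\top Y\vartheta$ proves the second claim. ∎

### B.3 Proof of Theorem 5

Given the past, $B_t$ and $x_t$, the arm $a_t$ has law $\operatorname{avg}_ip_{t,i}$. Hence
$$\mathbb E\operatorname{avg}_iQ_{t,i}(x_t)=\mathbb E\,e_t(x_t,a_t)^2 .$$
Lemmas 1 and 4 then give
$$\mathbb E\sum_t\operatorname{avg}_i[Q_{t,i}(x_t)+Q_{t,i}(q_{t,i})]\le6(S^2+\gamma_T)+40S^2\ln(30(d+1))\le46\Gamma. \tag{14}$$

Apply Lemma 3 with $x=x_t$ and $q=q_{t,i}$. For its first inequality, let $\pi$ be the arm attaining $MF_t$. For the other two, let $\pi$ be the arm attaining $MR_t$. Average over $i$, sum over $t$, and take expectations. Lemma 4 bounds the test terms, and (14) bounds the terms in $W$. This gives the stated bounds. The running time is treated in Appendix B.4. ∎

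Because $\pi$ is arbitrary in Lemma 3, the same bounds hold against the stronger benchmarks in which the oracle may randomize.

### B.4 Implementation

*Running time.* Each round uses polynomially many arithmetic operations and scalar or matrix exponentials, with exponents of polynomial magnitude. The analysis uses the forecasts only through (11). We may therefore approximate the exponentials and round each $q_i$ to a rational distribution with inverse-polynomial accuracy, so that (11) holds with $2/T$. This changes only absolute constants. For rational inputs, all other quantities are rationals of polynomial length.

*Kernels.* The features of all listed context–arm pairs span at most $TMK$ dimensions. Online Gram–Schmidt expresses them in $\mathbb R^{TMK}$ using polynomially many arithmetic operations and kernel evaluations. Lemma 1 holds in Hilbert space. Lemma 4 holds on every run, so it applies with $\theta$ replaced by its projection onto the final span.

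*Continuous regions.* Let $B_t$ be a finite subset of the region such that each context has a neighbor in $B_t$ whose features are within $T^{-2}$ for every arm. For Lipschitz $\phi$ in fixed dimension, $M$ is polynomial in $T$. Use $x_t$ in the regression and its neighbor in Step 4.

Rewards and benchmarks then change by $O(ST^{-2})$ per round. Squared errors change by at most $4T^{-2}(S+\|\hat\theta_t\|)$. By (5), $\mathbb E\|\theta-\hat\theta_t\|^2\le S^2+\gamma_T$. Again only absolute constants change.

## Appendix C: Proofs Related to the Lower Bounds

### C.1 Common Construction

In this appendix, $\gtrsim$ and $\asymp$ hide absolute constants, and limits are taken as $T\to\infty$. We round $\omega$ down to a power of two, which affects only constants. Set
$$n=\lfloor T^{\varepsilon/50}\rfloor,\quad H=nN^2,\quad P=4H^2,\quad D=\lfloor d/P^2\rfloor,\quad T_0=\lfloor T/D\rfloor .$$
Then $P\to\infty$. Since $P\le64n^{10}$, we have $P^4\le T^\varepsilon$ for large $T$. Condition (4) implies $dK\le T$, so
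$$D\asymp d/P^2,\qquad DT_0\asymp T,\qquad T_0\ge P^2K. \tag{15}$$

**Decryption by linear rewards.** Identify $\mathbb Z_N$ with $\{0,\dots,N-1\}$. An encryption of a bit $\beta$ under the key $\mathbf s$ is a pair $C=(\mathbf z,b)$ with
$$b=\langle\mathbf z,\mathbf s\rangle+\eta+\beta\lfloor N/2\rfloor\bmod N .$$
For any pair $C=(\mathbf z,b)$, let $J(C)$ be the set of $j\in\{0,\dots,H\}$ for which $b-j-\lfloor N/2\rfloor$ is at distance less than $N/8$ from $N\mathbb Z$.

Computed over the integers, $\langle\mathbf z,\mathbf s\rangle$ lies in $\{0,\dots,H\}$. Since $|\eta|<N/8$, it belongs to $J(C)$ exactly when $\beta=1$. Define
$$\sigma(C,j)=\mathbf 1\{j\in J(C)\}\,\big(1-(\langle\mathbf z,\mathbf s\rangle-j)^2\big).$$
For an encryption of $\beta$, we then have
$$\sigma(C,j)=1\ \text{ if }\beta=1\text{ and }j=\langle\mathbf z,\mathbf s\rangle,\qquad\sigma(C,j)\le0\ \text{ otherwise}. \tag{16}$$

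Let $\bar{\mathbf s}=(1,\mathbf s/N)$ and $\Theta(\mathbf s)=\bar{\mathbf s}\bar{\mathbf s}^\top$. This matrix has $(n+1)^2$ entries in $[0,1]$, and its first entry is $1$. With $\mathbf v=(-j,N\mathbf z)$,
$$(\langle\mathbf z,\mathbf s\rangle-j)^2=\langle\Theta(\mathbf s),\mathbf v\mathbf v^\top\rangle,\qquad\|\mathbf v\|^2\le2H^2 .$$
So constants, $\sigma$ and $1+\sigma$ are all linear in $\Theta(\mathbf s)$, with features computable without the key. For $\sigma$ and $1+\sigma$, both the absolute value and the feature norm are at most $P$.

**Blocks.** Draw independent uniform keys $\mathbf s_1,\dots,\mathbf s_D$. Let $\theta$ be the concatenation of the matrices $\Theta(\mathbf s_i)$, padded with zeros. Then $\theta\in\mathbb R^d$ and $\|\theta\|^2\le d$. It suffices to bound the excesses on average over this draw.

Divide time into $D$ blocks of $T_0$ rounds. Block $i$ uses only the coordinates of $\Theta(\mathbf s_i)$. Its rounds are *active* until a stopping rule fires. Its remaining rounds, and any rounds after the last block, have a single context with zero features. They contribute nothing to either excess.

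For an integer $m$ specified below, the adversary draws the following afresh in each active round:

- a uniform label $v_t\in[m]$;
- independent encryptions $C_{t,v}=(\mathbf z_{t,v},b_{t,v})$ of the bits $\mathbf 1\{v=v_t\}$, for $v\in[m]$;
- an independent uniform index $j_t\in\{0,\dots,H\}$.

The region $B_t$ and its features depend only on $i$, the ciphertexts and $j_t$. Rewards take values in $\{-1,1\}$ with mean $f(x_t,a_t)$.

Each construction has a signal level $w$, which is a power of two. It also declares some rounds *informative*, according to $(x_t,a_t)$. In an informative round, $|f(x_t,a_t)|\le Pw$. In any other round, $f(x_t,a_t)$ is computable without the key. A block stops, at the latest, after $\Lambda$ informative rounds. We will choose $w$ and $\Lambda$ so that
$$\Lambda P^2w^2\le1/32,\qquad Pw=o(\omega). \tag{17}$$
All mean rewards and feature norms will be at most $\omega/2$ in absolute value. The environments therefore belong to $\mathcal C(T,d,K,\omega)$.

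**The null experiment.** In the null version of a block, ciphertexts are uniform and informative rounds return fair coins. There, $v_t$ is independent of $a_t$ given the past.

**Lemma 8.** *Consider an event determined from a block's contexts and arms by a fixed polynomial-time test. Its probabilities in the real and null experiments differ by at most $1/8+o(1)$. This is uniform over the parameters, the block, and the history preceding the block.*

*Proof.* Fix the preceding history, including the agent's past random bits. The block's key is still uniform. Introduce a hybrid experiment with real ciphertexts but fair coins in informative rounds.

A $\{-1,1\}$ variable of mean $f$ has relative entropy at most $f^2$ from a fair coin. For each key, the chain rule bounds the relative entropy of the real block from the hybrid block by $\Lambda(Pw)^2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

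Next, suppose we are given $mT_0$ samples that are either LWE samples or uniform. Simulate the block as follows. In each round, draw $v_t$, take $m$ unused samples, and add $\lfloor N/2\rfloor$ to the last coordinate of the $v_t$-th. Use the results as ciphertexts, run the agent, and return fair coins in informative rounds. The simulation never needs the key. It produces the hybrid experiment from LWE samples and the null experiment from uniform samples.

The simulation takes time polynomial in $T$, and hence in $n$. Suppose the hybrid and null probabilities differed by a fixed constant for infinitely many $T$. For each corresponding $n$, hard-wire one such choice of parameters and history, and fix the simulator's randomness by averaging. The resulting circuits contradict the LWE assumption. ∎

Below, $\tau_i$ is the number of active rounds in block $i$, and $Z_i$ is the number of informative rounds.

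### C.2 Proof of Theorem 6

**Environment.** We choose $m$, a set of indices $\mathcal J_t$, and a number of gates $G$ as follows.

- If $c=1$, take $m=2$, $\mathcal J_t=\{j_t\}$ and $G=K-3$.
- If $1<c<2$, take $m=\lceil2/(2-c)\rceil$, $\mathcal J_t=\{0,\dots,H\}$ and $G=\lfloor(K-m-1)/(H+1)\rfloor$.

In both cases $G\ge\max\{2,K/P\}$ for large $T$.

The contexts in $B_t$ are indexed by $(v,k)\in[m]\times[G]$. The true context is $(v_t,k_t)$, where the gate $k_t$ is uniform and independent of the other draws. There are three kinds of arms.

| Arm | Mean reward at context $(v,k)$ |
|---|---|
| Label arm $a\in[m]$ | $w\,\mathbf 1\{a=v\}$ |
| Flat arm | $w/m$ |
| Probe arm $(j,k')\in\mathcal J_t\times[G]$ | $w(1+\sigma(C_{t,v},j))$ if $k'=k$, and $-\omega/2$ otherwise |

Any remaining arms are copies of the flat arm. A round is informative if the agent plays a probe with $k'=k_t$.

Let $X$ be the running sum, within the block, of
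$$\chi_t=\mathbf 1\{a_t=v_t\}-\tfrac1m\mathbf 1\{a_t\text{ is a label arm}\}.$$
The block stops once $Z_i=\Lambda$ or $X\ge4\sqrt{T_0}$. Choose
$$w\asymp P^{-3}\sqrt{\omega dK/\rho},\qquad\Lambda=\lfloor1/(32P^2w^2)\rfloor .$$
Since $\rho\ge\sqrt{dKT}\gtrsim dK/\omega$, we have $w=O(P^{-3}\omega)$. Thus (17) holds, and $\Lambda\asymp P^4\rho/(\omega dK)$.

**Benchmarks.** The flat arm shows that $MF_t\ge w/m$.

Call an active round *live* if $\langle\mathbf z_{t,v_t},\mathbf s_i\rangle\in\mathcal J_t$. By (16), $f^*(v,k)=2w$ if the round is live and $v=v_t$. Otherwise $f^*(v,k)=w$. This gives two cases.

- In a live round, label arm $v_t$ has regret $w$ at every context. So $MR_t\le w$, while $f^*(x_t)=2w$.
- In any other active round, the flat arm gives $MR_t\le w-w/m$, while $f^*(x_t)=w$.

For $c=1$, an active round is live with conditional probability $1/(H+1)$. For $c>1$, every active round is live. Hence, in every active round,
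$$\mathbb E[f^*(x_t)-c\,MR_t\mid\text{past}]\ge w/m+\kappa w, \tag{18}$$
where $\kappa=1/(2H+2)$ if $c=1$, and $\kappa=(2-c)/2$ otherwise. In both cases $\kappa\ge1/(2\sqrt P)$ for large $T$.

**The agent's reward.** A label or flat arm has mean reward exactly $w/m+w\chi_t$.

A probe has $\chi_t=0$. Since $k_t$ is independent of $a_t$, a probe is informative with probability $1/G$. Its expected reward is therefore at most
$$\frac{2w}G-\frac\omega2\Big(1-\frac1G\Big)\le w-\frac\omega4\le-\frac\omega8 .$$
The expected number of probes in block $i$ is $G\,\mathbb EZ_i$. The stopping rule ensures $X\le5\sqrt{T_0}$ at the end of the block. Thus
$$\mathbb E\sum_{t\in\text{block }i}f(x_t,a_t)\le\frac wm\mathbb E\tau_i+5w\sqrt{T_0}-\frac{\omega G}8\mathbb EZ_i. \tag{19}$$

**The agent cannot predict the label.** In the null experiment, $X$ is a martingale with increments bounded by one. By Doob's maximal inequality, it reaches $4\sqrt{T_0}$ with probability at most $1/16$. By Lemma 8, the real probability is at most $1/2$ for large $T$.

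If $X$ does not reach this level, then $Z_i=\Lambda$ or $\tau_i=T_0$. So the averages
$$\alpha_1=\frac1D\sum_i\Pr(Z_i=\Lambda),\qquad\alpha_2=\frac1D\sum_i\Pr(\tau_i=T_0)$$
satisfy $\alpha_1+\alpha_2\ge1/2$.

**Conclusion.** Summing the benchmark bounds and (19) over blocks gives
$$\begin{aligned}
\bar{\mathcal E}^{\rm I}&\ge\alpha_1D\omega G\Lambda/8-5wD\sqrt{T_0},\\
\bar{\mathcal E}_c^{\rm II}&\ge\alpha_1D\omega G\Lambda/8-5wD\sqrt{T_0}+\alpha_2\kappa wDT_0 .
\end{aligned}$$
By (15) and the choice of parameters,
$$D\omega G\Lambda\gtrsim\frac d{P^2}\cdot\omega\cdot\frac KP\cdot\frac{P^4\rho}{\omega dK}=P\rho,\qquad wD\sqrt{T_0}\le w\sqrt{dT}=o(\rho).$$
If $\alpha_1\ge1/4$, both excesses exceed $\rho$ for large $T$, contrary to the premise. Hence $\alpha_2\ge1/4$. Using $\sqrt{T_0}\ge P$,
$$\bar{\mathcal E}_c^{\rm II}\ge wDT_0\Big(\frac1{8\sqrt P}-\frac5P\Big)\gtrsim P^{-7/2}\,T\sqrt{\omega dK/\rho}.$$
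Since $P^4\le T^\varepsilon$ and $P\to\infty$, the theorem follows. ∎

### C.3 Proof of Theorem 7

Take $m=K-1$. The contexts in $B_t$ are indexed by $v\in[m]$, and the true context is $v_t$. The arms are $0,1,\dots,m$, with
$$f(v,a)=w\,\sigma(C_{t,v},j_t)\,\mathbf 1\{a=v\}.$$
A round is informative if $a_t=v_t$. The block stops after $\Lambda=\lceil4T_0/m\rceil$ informative rounds. By (15), $\Lambda\le5T_0/m$.

Let $w$ be the largest power of two with $\Lambda P^2w^2\le1/32$. Then $w\asymp P^{-2}\sqrt{dK/T}$, so (17) holds.

Call an active round live if $j_t=\langle\mathbf z_{t,v_t},\mathbf s_i\rangle$. This has conditional probability $1/(H+1)$. By (16), there are two cases.

- In a live round, arm $v_t$ is optimal at every context, and $f^*(x_t)=w$.
- In any other round, arm $0$ is optimal at every context, and $f^*(x_t)=0$.

Thus $MR_t=0$ in every round.

In the null experiment, $\mathbb EZ_i\le T_0/m$, so $\Pr(Z_i=\Lambda)\le1/4$. By Lemma 8, the real probability is at most $1/2$ for large $T$. Hence $\mathbb E\tau_i\ge T_0/2$.

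The agent's mean rewards in a block sum to at most $w\Lambda$. Since $m\ge P^4-1$ and $H+1\le\sqrt P$, its total expected regret is at least
$$Dw\Big(\frac{T_0}{2(H+1)}-\frac{5T_0}m\Big)\gtrsim\frac{wT}{\sqrt P}\asymp P^{-5/2}\sqrt{dKT}.$$
This exceeds $T^{-\varepsilon}\sqrt{dKT}$ for large $T$. ∎

### C.4 The Hard Regions as Balls

Encode the data defining a region as a binary vector $\mathbf b$ of fixed length. Represent its $l$-th context by $(2\mathbf b,\ \omega\mathbf e_l/\sqrt2)$, where $\mathbf e_l$ is a standard basis vector. Let the context domain consist of all such points.

Distinct contexts of the same region are at distance $\omega$. Contexts of different regions are at distance at least $2$. Hence $B_t$ is exactly the ball of radius $\Delta=\omega$ around its first context, which we take as the prediction $\hat x_t$. All features have norm at most $\omega/2$, so $\phi$ is 1-Lipschitz in the context.
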